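# The price of hiding only the last digit of a calibrated forecast

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster (1999) calibrates forecasts of a binary sequence while randomizing only between two forecasts that are $\epsilon$ apart. His rule reaches an expected $L_1$ calibration score of order $\epsilon$ in order $\epsilon^{-3}$ periods. How far can this be improved? Fix $a\in[0,1]$ and confine each period's randomization to an interval of length $\epsilon^a$. Against an adaptive opponent, with the horizon known, the number of periods needed is $\epsilon^{-2-\max(\nu,a\kappa)+o(1)}$. The constants come from a combinatorial extremal problem and satisfy $0<\nu<\kappa<1$. So randomizing between neighboring grid points can beat $\epsilon^{-3}$, but it is polynomially slower than unrestricted randomization. The restriction leaves the exponent unchanged exactly when $a\le\nu/\kappa$. The constants are not computed, but recent bounds of Noarov and Zou imply $0.397<\kappa\le0.71$ and $0.69<\nu/\kappa<0.96$. *Journal of Economic Literature* Classification Numbers: C70, C73, C53.

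Key words: Calibration, almost deterministic forecasts, lower bounds, sign preservation.

---

A weather forecaster is calibrated if it rains on about 30% of the days when she says 30%, and likewise for her other forecasts. To guarantee this against an opponent she has to randomize (Foster and Vohra 1998). Foster (1999) showed that a coin flip between two neighboring forecasts, such as 30% and 31%, is enough. She could publish all but the last digit in advance and still be calibrated in the long run. This paper asks how much longer that run becomes.

Other almost deterministic rules were given by Kakade and Foster (2008) and Foster and Hart (2021). The best guarantee I know of for randomization of width $\epsilon$ is $\epsilon^{-3}$ periods. For unrestricted randomization, Qiao and Valiant (2021) obtained lower bounds from their sign preservation game, and Dagan et al. (2025) broke the exponent 3. Noarov (2026) and Zou (2026) then characterized the optimal exponent. Noarov's rule also mixes two forecasts, but they need not be neighbors. I will show that no rule that mixes neighbors on an equally spaced grid can attain that exponent, and I will characterize the exponent at every width from $\epsilon$ to 1.

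The outcomes are $X_t\in\{0,1\}$. In period $t$ the statistician chooses a distribution on $[0,1]$ as a function of past forecasts and outcomes. Nature sees this distribution and chooses $X_t$, possibly at random. The forecast $f_t$ is drawn from the distribution independently of $X_t$. Define the bias at $x$ and the calibration score by

$$b_t(x)=\sum_{s\le t:\,f_s=x}(X_s-x),\qquad C_T=\frac1T\sum_x|b_T(x)|.$$

A method is *$\delta$-local* if each of its distributions is supported on an interval of length $\delta$. Let $T^*(\epsilon,\delta)$ be the least $T$ for which some $\delta$-local method, which may depend on $T$, guarantees $EC_T\le\epsilon$. Taking $\delta=1$ imposes no restriction.

The following rule will turn out to have the optimal exponent. It uses powers of two $D\le M$, with $M\ge2$, and forecasts on the grid $\{0,1/M,\dots,1\}$. Call a grid point *positive* if its current bias exceeds 1, *negative* if its bias is below $-1$, and *neutral* otherwise. Let $u=u_t$ be the largest positive point, or 0 if there is none. Let $v=v_t$ be the smallest negative point, or 1 if there is none.

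A deterministic labeling rule, supplied by Lemma 4, reads $u_1,\dots,u_t$. It returns a level $h=h_t\in\{1,2,4,\dots,M\}$ and a sign $s=s_t$. Let $r$ be the smaller of $v$ and the first multiple of $1/\max(h,D)$ strictly above $u$. For each point and level keep an excess $e(x,h)$ and a deficit $d(x,h)$, both initially zero.

1. If $u$ or $r$ is neutral, forecast a neutral one of the two.

2. Otherwise put $U=\exp(e(u,h)/2h)$ and $V=\exp(d(r,h)/2h)$. Forecast $u$ with probability $V/(U+V)$ and $r$ with probability $U/(U+V)$. Then update only the point that was forecast:

$$\begin{aligned}e(u,h)&\leftarrow\big(e(u,h)+X_t-u-\tfrac3h I_{s=+}\big)^+,\\ d(r,h)&\leftarrow\big(d(r,h)+r-X_t-\tfrac3h I_{s=-}\big)^+.\end{aligned}$$

Point 0 is never negative, point 1 is never positive, and a bias moves by at most 1 in a period. Since forecasts lie in $[u,v]$, induction shows that every positive point lies below every negative point. Hence $u<r\le u+1/D$, and the rule is $1/D$-local.

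When $D=M$ this is Foster's two-case rule with different weights. The label picks the sign of error that is less likely to last, and lets errors of that sign grow.

**Theorem 1** *There are constants with $0<\nu<\kappa\le2\nu/(1+\nu)<1$ such that, for every fixed $a\in[0,1]$,*

$$T^*(\epsilon,\epsilon^a)=\epsilon^{-2-\max(\nu,\,a\kappa)+o(1)}\qquad\text{as }\epsilon\to0.$$

*The rule above attains this exponent. When $a=1$ it does so with $D=M$, randomizing only between neighboring grid points.*

Changing the mesh cannot help a method that mixes neighbors on an equally spaced grid. Independent outcomes whose mean lies halfway between two neighbors force an expected score of at least half the mesh. So a method with score $\epsilon$ is $2\epsilon$-local. The best exponent in Foster's class is therefore exactly $2+\kappa$, against $2+\nu$ without restriction.

The case $a=0$ is due to Noarov and to Zou, and several tools below have close relatives in their papers. Both compose random sequences with their reflections. Zou labels prefixes with a sign or a descent to a finer scale, derandomizes by a vote, and removes ties by a different argument from mine. Paying for noise with a drift appears in Chen (2026). What is new is the dependence on the width, in both bounds, and the strict inequality $\nu<\kappa$. The proof of Theorem 1 uses none of their results.

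I begin by defining the two constants. The objects involved are a version of the oblivious pointers of Dagan et al.

Take a finite probability space with a filtration $(\mathcal F_j)$. Let $\theta_1,\dots,\theta_L$ be a sequence of sites in $\{1,\dots,n\}$, of random length $L\ge0$, where $\mathcal F_j$ determines $\{L\ge j\}$ and $\theta_j$. Call it a *$(\lambda,\mu)$-tour* if, whenever $L\ge j$,

$$P(\theta_i>\theta_j\text{ for all }i>j\mid\mathcal F_j)\ge\lambda,\qquad P(\theta_i<\theta_j\text{ for all }i>j\mid\mathcal F_j)\ge\mu.$$

Here $\lambda,\mu>0$, and both events hold when $j=L$. Write $N=EL$, and say *$\mu$-tour* when $\lambda=\mu$. Define $\kappa$ and $\nu$ as the least nonnegative numbers such that every $\mu$-tour, for every $n$ and $\mu$, satisfies

$$N\mu^2\le n^\kappa,\qquad N\mu^2\le(n/\mu)^\nu.\tag{1}$$

Each site has at most one step after which all sites are higher, so $N\mu\le n$. Thus $\nu\le\kappa\le1$. Five steps of a binary search on 31 sites, directed by fair coins, form a $\frac12$-tour with $N\mu^2=5/4$. Thus $\nu>0$.

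Put $Q=N\mu^2$. From $Q\le n\mu$ we get $Q\le(n/\mu)^\nu\le(n^2/Q)^\nu$, and so $\kappa\le2\nu/(1+\nu)$.

Tours can be multiplied. Replace each site of one tour by a block of sites, and each step by an independent copy of a second tour run inside that block. The parameters $n,\lambda,\mu,N$ all multiply. Multiplying a $(\lambda,\mu)$-tour by its mirror image and applying (1) gives

$$N\lambda\mu\le\min\big\{n^\kappa,\ (n/\sqrt{\lambda\mu})^\nu\big\}.\tag{2}$$

The length $L_k$ of the $k$th power of a tour is generation $k$ of a branching process with bounded offspring. If $N>1$ then $EL_k^2=O(N^{2k})$. The Paley–Zygmund inequality then gives a $\pi>0$, depending on the tour, with

$$P(L_k\ge N^k/2)\ge\pi\qquad\text{for all }k.\tag{3}$$

The two constants differ because a long tour must have a polynomially small $\mu$. Zou's Theorem 4 is a quantitative statement of this kind for sign preservation. Here is a direct proof of what I need.

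**Lemma 1** *For every $\eta>0$ there is a $q$ such that every $\mu$-tour has $N\mu^q\le n^\eta$.*

*Proof.* Take a finite forest whose nodes carry sites in $\{1,\dots,2^\ell\}$. Let $\alpha,\beta$ be measures on the paths that start at a root and end at any node. Write $\alpha(w),\beta(w)$ for the masses of the paths through $w$, and ignore nodes where either is zero. Let $F(w)$ be the $\alpha$-probability, given $w$, that all later sites are higher. Let $G(w)$ be the $\beta$-probability, given $w$, that all later sites are lower. For $0<\rho<1$ and $p>3/2$, I claim

$$\sum_w\sqrt{\alpha(w)\beta(w)}\,\big(F(w)G(w)\big)^p\le K^\ell\sqrt{|\alpha||\beta|},\qquad K=\sum_{i\ge0}\frac{\rho^{i(p-1/2)}}{1-\sqrt{1-\rho^{i+1}}},\tag{4}$$

where $|\cdot|$ is total mass. When $\ell=0$, the quantities $\alpha(w)F(w)$ and $\beta(w)G(w)$ are the masses of the paths ending at $w$, so Cauchy–Schwarz gives (4).

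For the induction step, split the sites into halves. A *run* is a maximal stretch of a path within one half. Let $\phi(w)$ be the probability, given $w$, of never leaving its half. Compute it under $\beta$ in the lower half and under $\alpha$ in the upper half. Nodes with $\phi=0$ contribute nothing.

Fix $i$ and consider the nodes with $\rho^{i+1}<\phi\le\rho^i$. Call such a node a *head* if it is the first such node in its run. Let $z$ be a head in the lower half; the upper half is symmetric. Apply the induction hypothesis to the subtree of continuations of its run. For the first measure use the $\alpha$-paths through $z$, truncated to this subtree. For the second use the $\beta$-paths through $z$ that never leave the half afterwards.

At a node $w$ of the subtree, $\alpha(w)$ is unchanged and $F(w)$ can only rise. Also $\beta(w)$ is multiplied by $\phi(w)$ and $G(w)$ is divided by $\phi(w)$. So the old term is at most $\phi(w)^{p-1/2}$ times the new one. The nodes under consideration in this subtree therefore contribute at most

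$$\rho^{i(p-1/2)}K^{\ell-1}\sqrt{\alpha(z)\beta(z)}.$$

The heads that come next after $z$ are reached only by leaving the half, and no path meets two of them. Their masses total at most $\alpha(z)$ and $(1-\rho^{i+1})\beta(z)$. By Cauchy–Schwarz, the sum of $\sqrt{\alpha\beta}$ over a generation of heads shrinks by a factor $\sqrt{1-\rho^{i+1}}$ with each generation. Summing over generations and over $i$ proves (4).

The term $i=0$ of $K$ tends to 1 as $\rho\to1$. The other terms total at most $2\sum_{i\ge1}\rho^{i(p-3/2)-1}$, which tends to 0 as $p\to\infty$. So we can arrange $K\le2^\eta$.

Now take as nodes the atoms of $\mathcal F_j$ on which $L\ge j$, and let $\alpha=\beta$ be the law of the tour. This gives $N\mu^{2p}\le(2n)^\eta$. Applying it to high powers of the tour removes the factor 2. ∎

Use Lemma 1 with $\eta=\kappa/2$, enlarging $q$ so that $q\ge3$. We have both $Q\le n^{\kappa/2}\mu^{2-q}$ and $Q\le n^\kappa$. Their geometric mean, with weight $\omega=\kappa/(2q-4)$ on the first, gives

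$$Q\le n^{\kappa(1-\omega/2)}\mu^{-\kappa/2}\le(n/\mu)^{\kappa(1-\omega/2)}.$$

Hence $\nu<\kappa\le1$, and then $2\nu/(1+\nu)<1$. This proves all the inequalities between the constants.

I turn next to the lower bound. Nature will follow a tour, staying at each site until it has built up a bias of size $A$. Stopping at a threshold is an idea of Qiao and Valiant.

Against an unrestricted method, the sites have to be about $1/A$ apart. Otherwise the statistician could keep using an old forecast at little cost. Against a local method, nature can see on which side of the current site the forecast will fall, and can push its bias in the matching direction. The sites may then be packed as closely as the width of the randomization.

**Lemma 2** *Suppose a $\mu$-tour on $n$ sites has $P(L\ge N')\ge\pi$. Let $A\ge6$ and $T\ge A^2N'$. If $A\ge6n$, or if the method is $1/(6n)$-local, then nature can force*

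$$T\,EC_T\ge\mu A(\pi N'-83)/168.$$

*Proof.* Divide $[\frac13,\frac23)$ into $2n$ half-open bins of width $1/(6n)$, and give consecutive pairs of bins to the sites $1,\dots,n$. Give the bins $[0,\frac13)$ and $[\frac23,1]$ to dummy sites $0$ and $n+1$. For each bin let $B$ be the sum of the biases in it. Then $H=E\sum|B_T|$ is at most $T\,EC_T$.

Nature draws the tour and a fair coin in advance. In stage $j$, let $z$ be the boundary between the two bins of $\theta_j$. Nature draws $X_t$ with mean

$$p_t=\begin{cases}z+1/A&\text{if the statistician's distribution lies below }z,\\ z-1/A&\text{if it lies at or above }z,\\ z&\text{otherwise.}\end{cases}$$

The stage ends, perhaps at once, when one of these two bins has $|B|\ge A$. After the last stage, nature plays all ones or all zeros according to the coin.

Call a period of stage $j$ *near* if $f_t$ falls in one of the two bins, and *far* otherwise. Always $p_t\ge f_t$ when $f_t<z$, and $p_t\le f_t$ when $f_t\ge z$. In a far period we also have $|p_t-f_t|\ge1/A$. If $A\ge6n$, this follows from the width of the bins. If the method is local, it holds because a distribution that straddles $z$ can only produce a near period.

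Let $J$ be the number of stages completed by time $T$, and let $T'\le T$ be the number of periods spent in stages. In a far period, let $g_t$ be the expected increase, given the past and $f_t$, of $B^+$ for the forecast's bin if $f_t<z$. If $f_t\ge z$, use $B^-=\max(-B,0)$ instead. By convexity $g_t\ge0$. Put $\Gamma=\sum_{\rm far}g_t$.

Condition on the tour and the coin, and suppose the coin calls for ones. For each bin, $B^+$ is a submartingale after the last stage whose site is at or below the bin's owner. So $EB_T^+$ is at least its expected value at the end of that stage, plus the expected sum of that bin's later $g_t$. The mirror statement holds when the coin calls for zeros.

Now remove the conditioning. Given $\mathcal F_j$ and the play up to any time in stage $j$, there is probability at least $\mu/2$ that all later sites are higher and the coin calls for ones. The same holds for lower sites and zeros. So each completed stage's bias, and each $g_t$, is counted with probability at least $\mu/2$. No bin is credited with two stages. Thus

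$$H\ge\tfrac\mu2\,(A\,EJ+E\Gamma).\tag{5}$$

It remains to count periods. Since $2B^\pm=|B|\pm B$, the quantity $2g_t$ is at least $1/A$ plus the expected change of $\sum|B|$ in that period. This sum starts at zero and stays nonnegative. The near periods of one stage raise it by at most $2A+1\le3A$ in total. Hence the expected number of far periods is at most $2A\,E\Gamma+3A^2(EJ+1)$.

For the near periods, let $B_1$ and $B_2$ belong to the lower and upper bins of the current site. Each near period raises $(A+B_1)^2+(A-B_2)^2$ in expectation by at least $p_t(1-p_t)>1/8$. During a stage that contains any period, this quantity stays between 0 and $2(2A+1)^2\le10A^2$. Hence the expected number of near periods is at most $80A^2(EJ+1)$.

On the event $L\ge N'$, either $T'=T$ or $J\ge N'$. Combining the two counts with (5),

$$\pi A^2N'\le ET'+A^2EJ\le83A^2+84A(A\,EJ+E\Gamma)\le83A^2+168AH/\mu.\qquad∎$$

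Fix a $\mu$-tour with $Q=N\mu^2>1$, and take $\pi$ from (3). Apply Lemma 2 to its $k$th power, with

$$N'=N^k/2,\qquad c=\pi/1000,\qquad A=c\mu^k/\epsilon,\qquad T_0=A^2N'=\frac{c^2Q^k}{2\epsilon^2}.$$

Suppose $k$ is large and the hypotheses on $A$ and the method hold. Then for every $T\in[T_0,2T_0]$, nature can force $EC_T\ge\pi\epsilon/(672c)>\epsilon$. A method that achieved $\epsilon$ at a shorter horizon could be restarted to achieve it at some horizon in this range. So $T^*>T_0$.

There are two ways to meet the hypotheses. First, take the largest $k$ with $(n/\mu)^k\le c/(6\epsilon)$. Then $A\ge6n^k$, and for every $\delta$,

$$T^*(\epsilon,\delta)\ge\epsilon^{-2-\log Q/\log(n/\mu)+o(1)}.$$

Second, for $\delta=\epsilon^a$ with $0<a\le1$, take the largest $k$ with $n^k\le c/(6\delta)$. A $\delta$-local method is then $1/(6n^k)$-local. Also $\mu\ge Q/n>1/n$, so $A\ge6\delta/\epsilon\ge6$. This gives

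$$T^*(\epsilon,\epsilon^a)\ge\epsilon^{-2-a\log Q/\log n+o(1)}.$$

Taking suprema over tours proves the lower bound in Theorem 1.

For the upper bound I need to apply (1) to the path $u_1,u_2,\dots$ followed by the rule. The difficulty is that tours require strict inequalities, whereas a bias survives when the path returns to it without crossing it. The next lemma shows that such ties cost only logarithms.

For a sequence $\theta_1,\dots,\theta_T$, call time $t$ *$+$lasting* if no later site is lower, and *$-$lasting* if no later site is higher. All constants in $O(\cdot)$ below are absolute.

**Lemma 3** *Let $\theta_1,\dots,\theta_T$ be any random sequence in $\{1,\dots,n\}$, with $T\ge2$, and let $1/T\le\mu\le1$. Call $t$ open if, given $\theta_1,\dots,\theta_t$, each way of lasting has probability at least $\mu$. Let $Z$ be the number of sites visited at an open $-$lasting time. Then*

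$$\mu\,EZ=O(\log^2T)\min\{n^\kappa,(n/\mu)^\nu\}.$$

*The same holds for $+$lasting times.*

*Proof.* Call an open time *leading* if it is the first open visit to its site, or if the sequence has been above that site since the previous open visit. After a $-$lasting time, its site has no further leading time. The earliest open $-$lasting visit to a site is leading. So $Z$ is exactly the number of leading $-$lasting times.

At a leading time $t$, let $E_t$ be the event that the next departure from $\theta_t$ is downward or never happens. Let $q_t$ be its probability given $\theta_1,\dots,\theta_t$. *Mark* $t$ if $E_t$ holds, and otherwise mark it with probability $q_t$ using an independent coin. Reveal the mark at time $t$. The event $E_t$ is decided by the next leading time, so at leading times the earlier marks say nothing further about the future.

The conditional probability of a mark lies in $[q_t,2q_t]$. Given a mark, therefore:

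- $E_t$ has probability at least $1/2$.
- Time $t$ is $+$lasting with probability at least $\mu/2$, since every future yields a mark with probability at least $q_t$.
- Time $t$ is $-$lasting with some probability $G_t\ge\mu$, since every such future yields a mark.

All leading $-$lasting times are marked, so $EZ=E\sum_{\rm marked}G_t$.

The *index* of a marked time is the number of marked visits to its site, including this one, since the sequence was last below that site (or since the start). If $E_t$ holds, the count restarts before the next marked visit. So the expected number of marked times of index $k$ is at most $2^{1-k}T$. Indices above $\lceil\log_2T\rceil+1$ contribute at most 1 to $EZ$.

Sort the remaining marked times by index, and by the value $g=2^j\mu$ for which $g\le G_t<2g$. There are $O(\log^2T)$ classes, and membership is known at time $t$. After a $-$lasting time of a class, the class does not return to that site, because no leading time does. After a $+$lasting time it does not return either, because the index would be larger.

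Each class, with the information available at its times, is therefore a $(\mu/2,g)$-tour. If its mean length is $N$, it contributes at most $2gN$ to $EZ$. Since $g\ge\mu$, inequality (2) gives $2gN\mu\le8\min\{n^\kappa,(n/\mu)^\nu\}$. Sum over the classes. Reflection gives the statement for $+$lasting times. ∎

I can now supply the labels. An *$h$-cell* is an interval $[i/n,(i+1)/n]$ with $n=\max(h,D)$. Let $I_t^h$ be the $h$-cell containing $[u_t,u_t+1/M]$. Call period $t$ *$(h,\pm)$-lasting* if it is $\pm$lasting for the sequence $I_1^h,\dots,I_T^h$.

Let $Y_h^\pm$ be the set of cells $I_t^h$ over the periods that have $h_t=h$ and are $(h,\pm)$-lasting. The cost of a labeling is

$$\Lambda=\sum_{t\ (h_t,s_t)\text{-lasting}}\frac1{h_t}+\sum_hh\,\big(|Y_h^+|+|Y_h^-|\big).$$

**Lemma 4** *For $T\ge M$ there is a deterministic labeling rule, with $(h_t,s_t)$ depending only on $u_1,\dots,u_t$, such that for every sequence in $\{0,1/M,\dots,1-1/M\}$,*

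$$\Lambda=O(\log^4T)\big(T/M+M(D^\kappa+M^\nu)\big).$$

*Proof.* First suppose the sequence is drawn from a known distribution. Let $h_t$ be the smallest $h$ for which some sign $s$ makes the conditional probability of being $(h,s)$-lasting at most $h/M$. Let $s_t$ be such a sign. The level $h=M$ always qualifies. The first sum in $\Lambda$ then has expectation at most $T/M$.

If $h_t=h\ge2$, then $t$ is open for the sequence of $(h/2)$-cells, with $\mu=h/(2M)$ and $n=\max(h/2,D)$. Each of these cells contains at most two $h$-cells, and lasting at level $h$ implies lasting at level $h/2$. Either $n=D$ or $n/\mu=M$. So Lemma 3 gives

$$h\,E|Y_h^\pm|=2M\mu\,E|Y_h^\pm|=O(\log^2T)\,M(D^\kappa+M^\nu).$$

Level 1 contributes at most $2D\le2M$. Thus $E\Lambda$ satisfies the claimed bound with $\log^3T$ in place of $\log^4T$.

There are finitely many sequences and finitely many labeling rules. By the minimax theorem, some distribution over rules has this expected cost against every fixed sequence. After each prefix, choose the label that this distribution makes most likely. It has probability at least $1/(2\log_2M+2)$.

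Each charge in $\Lambda$ is triggered by a single label at a single prefix. So every charge paid by the new rule is paid by the random rule with at least that probability. This costs one more logarithm. ∎

Because the labeling rule is deterministic and works for every sequence, it also works when $u_t$ reacts to earlier labels. It remains to bound the calibration score by $\Lambda$. Let

$$W=\sum_{x,h}\Big(\exp\big(e(x,h)/2h\big)+\exp\big(d(x,h)/2h\big)\Big).$$

Case 1 of the rule leaves $W$ alone. Consider case 2 with $s=+$; the other sign is symmetric. Put $\tau=1/(2h)$, $\xi=\tau(X_t-u-3/h)$ and $\zeta=\tau(r-X_t)$. Taking a positive part adds at most 1 to $W$. So, for either outcome, the expected increase of $W$ is at most

$$1+\frac{UV}{U+V}\big(\exp\xi+\exp\zeta-2\big).$$

Since $r-u\le1/h$, we have $\xi+\zeta\le-4\tau^2$. Since $|\zeta|\le\tau\le\frac12$,

$$(\exp\zeta)(2-\exp\zeta)=1-(\exp\zeta-1)^2\ge1-2\tau^2\ge\exp(-4\tau^2)\ge\exp(\xi+\zeta).$$

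Hence $\exp\xi+\exp\zeta\le2$, and $EW_T\le W_0+T$. Put $y=\ln W_T$. Then $Ey=O(\log T)$, and every final excess and deficit at level $h$ is at most $2hy$.

Let $x$ be positive at the end. Let $t_0$ be the last period at whose start $x$ was not positive, and let $S$ be the set of periods $t\ge t_0$ with $f_t=x$. Period $t_0$ used case 1 and left the bias at most 2. Every later period of $S$ used case 2 with $u=x$. Let $h(x)$ be the largest level used in $S$. Summing the updates of the excesses at the levels used in $S$ gives

$$b_T(x)\le2+\sum_{t\in S:\,s_t=+}\frac3{h_t}+4y\,h(x).\tag{6}$$

For $t\in S$, the cell $I_t^{h_t}$ contains $x$, and every later $u$ is at least $x$. So $t$ is $(h_t,+)$-lasting. The sum in (6) is therefore covered by three times the first part of $\Lambda$.

Since $x$ was neutral when it was forecast at $t_0$, it is a multiple of $1/\max(h_{t_0},D)$. It is then also a multiple of $1/\max(h(x),D)$. So $x$ is an endpoint of a cell in $Y^+_{h(x)}$, and each such cell has only two endpoints.

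A point $x$ that ends negative is treated in the same way, using the deficits. For it, every later interval $[u,u+1/M]$ lies to the left of $x$, so its periods are $(h_t,-)$-lasting. Neutral points have bias at most 1 in size. Altogether,

$$\sum_x|b_T(x)|\le2(M+1)+(3+8y)\Lambda.$$

Lemma 4 now gives, for $T\ge M$,

$$EC_T=O(\log^5T)\left(\frac1M+\frac{M(D^\kappa+M^\nu)}T\right).$$

Let $M$ be the least power of two above $\epsilon^{-1}\log^6(1/\epsilon)$. Let $D$ be the least power of two that is at least $\epsilon^{-a}$, or let $D=M$ if $a=1$. With $T=\lceil M^2(D^\kappa+M^\nu)\rceil$, the expected score is below $\epsilon$ for all small $\epsilon$. This completes the proof of Theorem 1.

I do not know $\nu$ or $\kappa$ exactly, and I have no efficient way to compute the labels. The constants can, however, be bounded using two recent preprints.

In *sign preservation with reuse*, a pointer makes at most $m$ requests for empty cells in a row of $n$ cells. At each request a labeler may erase minuses to the left of the cell and pluses to its right, and then writes a sign in it. The pointer maximizes, and the labeler minimizes, the number of signs left at the end. Let $S(n,m)$ be the value.

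**Theorem 2** *(i) (Noarov 2026) With unrestricted randomization, the minimax value of $T\,EC_T$ is $T^{\gamma+o(1)}$, where $0.58008<\gamma\le200/329$.*

*(ii) (Zou 2026, Theorem 2) For all $n,m\ge1$, $S(n,m)\le2n^{47/1750}m^{6/7}$.*

**Corollary** *$0.397<\kappa\le0.71$, $\ \kappa-\nu>0.015$, and $0.69<\nu/\kappa<0.96$.*

*Proof.* Theorem 1 with $a=0$ gives $2+\nu=1/(1-\gamma)$, so $0.3814<\nu\le71/129$. The inequality $\kappa\le2\nu/(1+\nu)$ then gives $\kappa\le0.71$ and $\nu/\kappa\ge(1+\nu)/2>0.69$.

Next, play a $\mu$-tour of length at most $m$ against an optimal labeler, skipping requests at occupied cells. After each step, with probability at least $\mu$, all later sites lie strictly on the side that cannot erase the sign in the current cell. Steps with this property occupy distinct cells. Hence $N\mu\le S(n,m)$.

For a $\mu$-tour with $N>1$, apply this to its $k$th power cut off after $\lceil N^k/2\rceil$ steps. Using (3) and part (ii), and letting $k\to\infty$, we get $N\mu\le n^{47/1750}N^{6/7}$. Equivalently,

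$$Q\le n^{0.188}\mu^{-5},$$

which also holds trivially when $N\le1$. Take the geometric mean of this bound and $Q\le n^\kappa$, with weight $\kappa/(4.812+\kappa)$ on the former. This gives $\nu\le5\kappa/(4.812+\kappa)$, or $\kappa\ge4.812\,\nu/(5-\nu)$. The remaining inequalities follow from $\nu>0.3814$. ∎

Thus, for small $\epsilon$, randomizing between neighboring grid points achieves score $\epsilon$ within $\epsilon^{-2.71-o(1)}$ periods. It needs at least $\epsilon^{-0.015}$ times as many periods as unrestricted randomization. A window of width $\epsilon^{0.69}$ is already wide enough to attain the unrestricted exponent.
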